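# Algebraic rules and the topological complexity of approximate local minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some regularized Newton methods obtain each iterate from a continuous formula, while trust-region and cubic regularization methods distinguish cases. We determine, up to a logarithmic factor, how many case distinctions are unavoidable in exact real arithmetic. Consider the functions on $\mathbb R^n$ with $L$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$, and let $S=\Delta\sqrt L\,\varepsilon^{-3/2}$ be large. To find a point with $\|\nabla f\|\le\varepsilon$ and $\nabla^2f\succeq-\sqrt{L\varepsilon}\,I$, $\Omega(\min\{n,S\})$ binary decisions are necessary in the worst case, and $O(\min\{n,S\}\log(nS))$ are sufficient. For the gradient condition alone, $O(\log S)$ suffice. Consequently, every deterministic method made of continuous operations needs $2^{\Omega(\min\{n,S\})}$ iterations to meet both conditions, whatever its memory and its order. We also prove that an algebraic rule of Karas, Santos and Svaiter, with a suitably large constant and a random initial point, reaches an approximate local minimizer in polynomially many iterations with high probability. This result assumes that the Hessian is bounded, and uniformly nonsingular where the gradient is small.

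**Keywords:** nonconvex minimization; Newton's method; regularization; saddle points; topological complexity; random initialization.

**AMS Classification:** 90C60, 90C26, 49M15, 68Q17.

## Introduction

Newton's method must be modified before it can be trusted on a nonconvex function. Some modifications are explicit formulas, such as a shift of the Hessian computed from the current derivatives. Others take decisions. A line search accepts or rejects a step. A trust-region solver detects the hard case [16]. A negative curvature method selects an eigenvector and a sign. A perturbed method tosses coins. We ask how many of these decisions can be replaced by formulas.

Shifts based on an extreme eigenvalue go back to Goldfeld, Quandt and Trotter [7], and Ueda and Yamashita [23] bounded the complexity of such a method. Karas, Santos and Svaiter [12] derived algebraic rules for the shift. One of them is

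$$x_{k+1}=x_k-(\nabla^2f(x_k)+\mu_kI)^{-1}\nabla f(x_k),\qquad \mu_k=\max\{-\lambda_k,0\}+\sqrt{M\|\nabla f(x_k)\|},\tag{1}$$

where $\lambda_k$ is the smallest eigenvalue of $\nabla^2f(x_k)$. They proved that the full step is always acceptable when $M$ bounds the Lipschitz constant of the Hessian, so that no test is needed. Cubic regularization [18] is not a continuous formula, but it finds approximate local minimizers in $O(\varepsilon^{-3/2})$ iterations, the optimal order in high dimension [1].

Gradient descent with a random start avoids strict saddle points almost surely [15], but may take exponential time to pass them [5]. Injecting noise along the run gives polynomial bounds [11, 20], and normalization gives fast escape in continuous time [17]. Deterministic methods restricted to Hessian-vector products need $\Omega(n)$ of them to leave a saddle [4, Proposition 9.2]. It is also known that an approximate minimal eigenvector cannot be selected continuously; see, for instance, [14]. The last two obstacles are overcome by trying all coordinate directions. They leave open whether some continuous rule, perhaps with memory, several starting points or a fixed schedule of perturbations, finds local minimizers in polynomial time.

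Smale [22] introduced the study of the number of branchings of a numerical algorithm, under the name of topological complexity. Novak and Woźniakowski [19] and Hertling [9] developed it for zero finding. We know of no such analysis for local minimization.

Let $\mathcal F$ be the class of twice differentiable functions $f:\mathbb R^n\to\mathbb R$, $n\ge2$, such that

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad\forall x,y,\qquad f(0)-\inf f\le\Delta .$$

We call $x$ an approximate local minimizer of $f$, or briefly a *solution*, if

$$\|\nabla f(x)\|\le\varepsilon,\qquad \nabla^2f(x)\succeq-\sqrt{L\varepsilon}\,I.\tag{2}$$

Put $S=\Delta\sqrt L\,\varepsilon^{-3/2}$, and assume that $S$ exceeds an absolute constant. Our results, all in exact arithmetic, are the following.

(i) Suppose that a method generates at most $T$ points, takes at most $B$ binary decisions (tests or coin tosses), and is otherwise continuous. If it can find a solution for every $f\in\mathcal F$, then
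$$B+\log_2T\ge c\min\{n,S\}$$
for an absolute constant $c>0$. In particular, a deterministic continuous rule needs exponentially many iterations.

(ii) This bound is optimal up to a logarithmic factor. For $n\ge S$, the necessary number of decisions is thus essentially the iteration bound of cubic regularization. The first condition in (2) alone needs only $O(\log S)$ decisions.

(iii) With a suitably large $M$ and a random $x_0$, the rule (1) reaches an approximate local minimizer in polynomially many iterations with high probability, provided that the Hessian is bounded, and uniformly nonsingular where the gradient is small. It uses no eigenvector and no further noise.

To prove (i) we construct a family of functions with $2^m$ potential local minimizers, each of which can be switched off continuously. The Knaster–Kuratowski–Mazurkiewicz principle [13] then forces a method to keep a separate branch for each one. Related fixed-point arguments are used in replicable learning [2, 3]. The main work is to fit the family into $m+1$ variables and a gap of order $m$, with a Lipschitz constant independent of $m$ and no unintended solutions.

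Sec. 1 contains the basic tools and the model of computation. The family is built in Sec. 2, and (i) and (ii) are proved in Sec. 3. Sec. 4 is devoted to (iii), and Sec. 5 discusses what remains open.

## 1 Preliminary results

This section collects three elementary facts and defines the quantity to be estimated. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $a_+=\max\{a,0\}$.

The first fact is a variant of [12, Proposition 1.2].

**Lemma 1.1.** *Let $\nabla^2f$ be $L$-Lipschitz, $g=\nabla f(x)$ and $H=\nabla^2f(x)$. If $\mu>0$, $H+\mu I\succeq0$, $(H+\mu I)s=-g$ and $L\|s\|\le\mu$, then*
$$\|\nabla f(x+s)\|\le\tfrac32\mu\|s\|,\qquad f(x)-f(x+s)\ge\frac{\mu\|s\|^2}{3}\ge\frac{\|\nabla f(x+s)\|^2}{7\mu}.$$

*Proof.* We have $g+Hs=-\mu s$ and $\langle g,s\rangle+\frac12\langle s,Hs\rangle\le-\frac12\mu\|s\|^2$. The corresponding Taylor remainders are at most $L\|s\|^2/2$ and $L\|s\|^3/6$. □

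**Lemma 1.2.** *If $u\ge0$ and $|u''|\le K$ on $\mathbb R$, then $(u')^2\le2Ku$.*

*Proof.* The quadratic $u(t)+u'(t)s+Ks^2/2$ is nonnegative for every $s$. □

The third fact is a standard form of the principle of [13].

**Lemma 1.3.** *Let $\Theta$ be the simplex of probability vectors $(\theta_w)$ on a finite set. Let $\pi_w:\Theta\to[0,\infty)$ be continuous, with $\sum_w\pi_w>0$ everywhere and $\pi_w(\theta)=0$ whenever $\theta_w=0$. Then all the $\pi_w$ are equal at some point of $\Theta$.*

*Proof.* The map $\pi/\sum_w\pi_w$ sends each face of $\Theta$ into itself, and so does its linear homotopy to the identity. Hence it has degree one with respect to the barycenter, which therefore lies in its image. □

We give $\mathcal F$ the topology of uniform convergence of $f$, $\nabla f$ and $\nabla^2f$ on compact sets.

**Definition 1.4.** $N$ is the least number of subsets of $\mathcal F$, of arbitrary nature, that cover $\mathcal F$ and on each of which a solution can be chosen as a continuous function of $f$.

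Replacing $f$ by $\sqrt L\,\varepsilon^{-3/2}f(\sqrt{\varepsilon/L}\,x)$ shows that $N$ depends only on $n$ and $S$. In the proofs of Sec. 3 we therefore take $L=\varepsilon=1$ and $\Delta=S$.

We say that a method *uses $B$ decisions and $T$ points* if:

1. each run takes at most $B$ binary decisions, each an arbitrary test or a coin toss, and generates at most $T$ points;
2. once the outcomes of the decisions are fixed, the $k$-th point depends continuously on $f$, on the set of functions for which that run is possible and has a $k$-th point.

The continuous operations may include evaluations of $f$ and its derivatives, arithmetic, maxima, eigenvalues and solutions of nonsingular systems. They may involve the whole history, and their cost is not limited. The rule (1) uses no decisions.

**Proposition 1.5.** *If a method uses $B$ decisions and $T$ points, and for every $f\in\mathcal F$ some run generates a solution, then $N\le2^BT$.*

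*Proof.* Pad the strings of outcomes to length $B$. For each string and each $k\le T$, take the set of functions for which that run is possible and its $k$-th point is a solution. These sets satisfy Definition 1.4. □

Conversely, $\lceil\log_2N\rceil$ tests identify a member of the cover that contains $f$. Thus $\lceil\log_2N\rceil$ is the least number of decisions needed to return a single solution.

## 2 The family of functions

In this section we embed a binary tree of depth $m\ge1$ in a smooth landscape on $\mathbb R^{m+1}$. Embedding a graph in a landscape is a familiar device for lower bounds [5, 10, 24]. Here the slopes of all the edges must vary continuously with a parameter.

The nodes of the tree are the words $v=v_0\cdots v_{j-1}$ in the signs $+$ and $-$, of length $|v|=j\le m$. The prefix of length $i$ is denoted by $v|i$. Let $\Theta$ be the simplex of probability vectors indexed by the $2^m$ leaves. For $\theta\in\Theta$ and $t\in\mathbb R$, define

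$$a(v)=4m\left(1-\frac{\max\{\theta_w: w\text{ extends }v\}}{\max_w\theta_w}\right),\qquad b(v)=\min_{0\le i\le|v|}\{a(v|i)-2i\},$$

$$h_v(t)=\min_{0\le i\le|v|}\{a(v|i)-i+|t-i|\}.\tag{3}$$

Then $a(\emptyset)=0$, $b(v)\le0$, $h_\emptyset(t)=|t|$, and $a(v)=\min\{a(v+),a(v-)\}$ for $|v|<m$. For a sign $\sigma$, put $d_{v\sigma}=h_v-h_{v\sigma}$.

Fix an even $C^\infty$ function $\varphi\ge0$ with integral one, supported in $[-\frac18,\frac18]$, and with $\varphi(0)>0$. A tilde denotes convolution with $\varphi$.

**Lemma 2.1.** *There is an absolute constant $c_1>0$ such that the following hold for $|v|=j<m$.*

1. *The function $\tilde d_{v\sigma}$ takes values in $[0,2]$, vanishes for $t\le j-\frac18$, and is constant for $t\ge j+\frac98$. Its first three derivatives are bounded by $C$.*
2. *If $a(v+)\le a(v-)$, then $\tilde h_{v-}-\tilde h_{v+}$ is nonnegative and nondecreasing.*
3. *We have $\max\{|\tilde h_{v\sigma}'(t)|,-\tilde h_{v\sigma}''(t)\}\ge c_1$ for $j+\frac18\le t\le j+\frac34$. If $a(v\sigma)=a(v)$, this holds for $j-\frac14\le t\le j+\frac34$.*

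*Proof.* For $t\ge j$ we have $h_v(t)=b(v)+t$. For $t\le j$ we have $h_v(t)\le a(v)-t\le a(v\sigma)-t$. Since $b(v)\le a(v\sigma)-2j$, in both cases
$$d_{v\sigma}(t)=\big(2\min\{t,j+1\}+b(v)-a(v\sigma)\big)_+\le2 .$$
Items 1 and 2 follow from this formula.

To prove item 3, note that on $[j,j+1]$ the function $h_{v\sigma}$ has the form $\min\{\alpha+t,\beta-t\}$. If $a(v\sigma)=a(v)$, the term $i=j$ in its definition is redundant. It then has this form on $[j-1,j+1]$, possibly with $\alpha=+\infty$. Hence, in the stated ranges, either $\tilde h'_{v\sigma}=-1$, or there is $t_0$ such that
$$\tilde h_{v\sigma}'(t)=-2\int_0^{t-t_0}\varphi,\qquad \tilde h_{v\sigma}''(t)=-2\varphi(t-t_0).$$
The second quantity is bounded away from zero when $|t-t_0|$ is small, and the first one otherwise. □

We need four more $C^\infty$ functions on $\mathbb R$, fixed once and for all.

- The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
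- The function $p$ satisfies $p(s)+p(-s)=1$ and $p'>0$ on $(-3,3)$. It is affine on $[-1,1]$, concave on $[0,\infty)$, and equal to $1$ on $[3,\infty)$.
- The function $W$ is an even double well. It satisfies $W''\le-1$ on $[-1,1]$, $W'<0$ on $(0,2)$, $W(2)=0<W''(2)$, $W'>0$ on $(2,\infty)$, and $W(s)=s^2$ for $s\ge3$.
- The function $A\ge1$ equals $1$ for $s\le\frac14$ and $8(1+s)^{2/5}$ for $s\ge\frac34$.

For $(t,x)=(t,x_0,\dots,x_{m-1})$ and $|v|=j<m$, write
$$A_i=A(t-i),\qquad y_i=\frac{x_i}{A_i},\qquad \Pi_v=\prod_{i<j}\psi(v_iy_i),\qquad q_v=p(x_j)\tilde d_{v+}(t)+p(-x_j)\tilde d_{v-}(t).$$
With a constant $\kappa\in(0,1]$ to be chosen below, the family is

$$f_\theta(t,x)=\tilde h_\emptyset(t)-\sum_{|v|<m}\Pi_vq_v+\kappa\sum_{i=0}^{m-1}A_i^2\,W(y_i).\tag{4}$$

The ingredients have the following roles.

i) The variable $t$ is the depth in the tree, and the sign of $x_j$ records the turn taken at depth $j$.

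ii) Up to a constant, (3) is the minimum over the leaves $w$ of $a(w)$ plus the distance to $w$ in the tree. Thus every inner node has a descending edge.

iii) A turn taken $s$ levels ago affects the height by $O(s)$. Storing it at amplitude $s^{2/5}$ keeps the third derivatives bounded, because $\frac25>\frac13$. The edges keep bounded length, because $\frac25<\frac12$.

iv) Each $f_\theta$ is $C^\infty$. It depends continuously on $\theta$, together with all its derivatives, uniformly on compact sets.

**Proposition 2.2.** *There is an absolute constant $C_0\ge1$ such that $\nabla^2f_\theta$ is $C_0$-Lipschitz, $\|\nabla^2f_\theta\|\le C_0m^{1/5}$, and $f_\theta(0)-\inf f_\theta\le C_0m$.*

*Proof.* Among words of equal length, the functions $\Pi_v$ have disjoint supports. Hence $f_\theta\ge-2m$. Also $f_\theta(0)\le1+mW(0)$, which proves the last claim.

Fix a point and a unit direction $(\tau,\xi)$, and let $D^k$ denote the $k$-th derivative along it, $k\le3$. Put
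$$\omega_i=\frac1{1+|t-i|},\qquad e_i=\frac{|\xi_i|}{A_i}+\omega_i\le2 .$$
We have $A_i\le C\omega_i^{-2/5}$ and $|D^kA_i|\le CA_i\omega_i^k$. It follows that $|D^ky_i|\le Ce_i^k$ wherever $|y_i|\le3$.

The function $W(s)-s^2$ is supported in $[-3,3]$. Therefore, for $k=2,3$,
$$\big|D^k\big(A_i^2W(y_i)-x_i^2\big)\big|\le CA_i^2e_i^k\le C(\xi_i^2+\omega_i^{6/5}).$$
Summing over $i$ bounds the second and third derivatives of the last sum in (4) by $C$. Those of $\tilde h_\emptyset$ are bounded as well.

Consider now a term $\Pi_vq_v$ with $|v|=j$. By Lemma 2.1 we may assume that $t\ge j-\frac18$. Then $A_i\ge\omega_j^{-2/5}$ for $i<j$, and $\sum_{i<j}\omega_i^2\le C\omega_j$. Hence
$$\rho:=\Big(\sum_{i<j}e_i^2\Big)^{1/2}\le C\omega_j^{2/5}.$$
Let $\psi_i=\psi(v_iy_i)$ and $\Phi=\sum_{i<j}(1-\psi_i)$. Lemma 1.2 gives $(\psi')^2\le C(1-\psi)$, so
$$\sum_{i<j}|D\psi_i|\le C\sqrt\Phi\,\rho,\qquad \sum_{i<j}|D^k\psi_i|\le C\rho^k\quad(k=2,3).$$
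In each term of the Leibniz expansion of $D^k\Pi_v$, the undifferentiated factors have product at most $\exp(3-\Phi)$. Thus
$$|D^k\Pi_v|\le C(1+\Phi)^{3/2}\exp(-\Phi)\,\rho^k\le C\rho^k.$$
The function $q_v$ varies with $t$ only where $|t-j|\le\frac98$, so $|D^kq_v|\le C(|\xi_j|+\omega_j)^k$. Altogether,
$$|D^k(\Pi_vq_v)|\le C\big(|\xi_j|+\omega_j^{2/5}\big)^k .$$
At most one word of each length contributes at the given point. The sum of these bounds over $j$ is at most $C$ for $k=3$ and at most $Cm^{1/5}$ for $k=2$. Polarization completes the proof. □

The next result says that only leaves of positive weight carry approximate local minimizers.

**Proposition 2.3.** *There are absolute constants $0<\delta<\kappa\le1$ with the following property. If*
$$\|\nabla f_\theta(t,x)\|\le\delta,\qquad\nabla^2f_\theta(t,x)\succeq-\delta I,\tag{5}$$
*then $|x_i|>1$ for all $i$, and the word $u$ formed by the signs of $x$ satisfies $\theta_u>2^{-m-1}$.*

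*Proof.* In this proof $c$ and $C$ do not depend on $\kappa$ or $\delta$. Let $j$ be the integer with $j-\frac14\le t<j+\frac34$.

*First we show that $|y_i|>1$ for all $i\ne j$.* If $i>j$, then $q_v=0$ for $|v|\ge i$. Hence $\partial_{x_i}^2f_\theta=\kappa W''(y_i)$, and the claim follows from (5).

If $i<j$, then $A_i\ge8$. As a function of $s=x_i$ alone, $f_\theta$ has the form
$$\text{const}+\kappa A_i^2W(s/A_i)-\beta p(s)-\gamma_+\psi(s/A_i)-\gamma_-\psi(-s/A_i),\qquad\gamma_\pm\ge0 .$$
By symmetry it suffices to exclude $0\le s\le A_i$. Suppose that $s\le1$, or that $s\le3$ and $\beta\le0$. Then the terms with $\psi$ vanish nearby and $-\beta p''(s)\le0$, so the second derivative is at most $-\kappa$. In the remaining cases $s>1$ and $\beta p'(s)\ge0$, so the first derivative is at most $\kappa A_iW'(s/A_i)\le-\kappa s<-\kappa$. Both conclusions contradict (5).

*Next we eliminate these coordinates.* Let $v$ be the word of signs of the $x_i$ with $i<j$. Near the given point, the middle sum in (4) telescopes, and
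$$f_\theta=F+\kappa\sum_{i\ne j}A_i^2W(y_i).$$
Here $F=\tilde h_v(t)$ if $j<0$ or $j\ge m$. Otherwise
$$F=p(x_j)\tilde h_{v+}(t)+p(-x_j)\tilde h_{v-}(t)+\kappa A_j^2W(y_j).\tag{6}$$
Every $y_i$, including $y_j$, satisfies $|y_i|\le3$, since otherwise $|\partial_{x_i}f_\theta|\ge6\kappa$. For $i\ne j$ we have $\partial_{x_i}f_\theta=\kappa A_iW'(y_i)$. Since $W\le C(W')^2$ outside $(-1,1)$,
$$\kappa\sum_{i\ne j}A_i^2W(y_i)\le C\delta^2/\kappa\le C\delta.\tag{7}$$

Consider the curve obtained by varying $t$ while keeping $x_j$ and the $y_i$, $i\ne j$, fixed. Its velocity and acceleration have norm at most $C$, because
$$\sum_i\big(A'(t-i)^2+A''(t-i)^2\big)\le C\sum_i\omega_i^{6/5}\le C .$$
Along this curve, the first two derivatives of the left-hand side of (7) are bounded by $C$ times its value. Hence (5) gives
$$|\partial_tF|\le C\delta,\qquad\partial_t^2F\ge-C\delta.\tag{8}$$

*Now we exclude $0\le j<m$.* By symmetry, assume that $a(v+)=a(v)\le a(v-)$. Put $E=\tilde h_{v-}-\tilde h_{v+}$ and, with $x_j$ fixed,
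$$G=\tilde h_{v+}+p(-x_j)E=\tilde h_{v-}-p(x_j)E .$$
Since $A_j\le C$ and $|y_j|\le3$, the last term of (6) has first and second derivatives bounded by $C\kappa$. Moreover,
$$\partial_{x_j}f_\theta=-p'(x_j)E(t)+\kappa A_jW'(y_j).\tag{9}$$
From (5), (8) and (9) we obtain
$$\max\{|G'(t)|,-G''(t)\}\le C\kappa,\qquad p'(x_j)E(t)\le C\kappa.\tag{10}$$

For small $\kappa$, comparing (10) with item 3 of Lemma 2.1 for $v+$ yields
$$p(-x_j)\max\{|E'(t)|,|E''(t)|\}\ge c_1/2 .$$
By items 1 and 2 of that lemma, $0\le E\le2$ and $E'\ge0$. Applying Lemma 1.2 to $E$ and to $E'$ gives $\max\{|E'|,|E''|\}\le CE^{1/4}$. Hence $p(-x_j)\ge c$ and $E(t)\ge c$, and then $p'(x_j)\le C\kappa$ by (10).

Since $p'$ is positive on $(-3,3)$, these bounds force $x_j\le-3+o(1)$ as $\kappa\to0$, and therefore $p(x_j)=o(1)$. We can thus fix an absolute $\kappa$ for which $x_j\le-\frac52$ and, by (10) and the second expression for $G$,
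$$\max\{|\tilde h_{v-}'(t)|,-\tilde h_{v-}''(t)\}<c_1 .$$
Item 3 of Lemma 2.1 now implies $t<j+\frac18$, so $A_j=1$. By (9), $\partial_{x_j}f_\theta\le\kappa W'(x_j)\le-c\kappa$. This contradicts (5) if $\delta<c\kappa$.

*Finally we treat the two ends.* Take $\delta$ so small that $C\delta<1$ in (8). If $j<0$, then $\partial_tF=-1$, which is impossible. Hence $j\ge m$, all $|x_i|>1$, and $F=\tilde h_u$. For $s\ge m-1$,
$$h_u(s)=\min\{b(u|(m-1))+s,\ a(u)-m+|s-m|\}.$$
If $a(u)\ge2m$, the first entry is always the minimum, and $\partial_tF=1$, which is also impossible. Therefore $a(u)<2m$, that is, $\theta_u>\frac12\max_w\theta_w\ge2^{-m-1}$. □

## 3 Complexity analysis

This section proves the upper bounds first and then the main theorem. Recall the normalization $L=\varepsilon=1$, $\Delta=S$. We write $g$ and $H$ for the gradient and the Hessian at the current point.

We begin with approximate stationarity, for which a continuous rule is enough. Iteration bounds of this order in $\varepsilon$ are familiar [23]; we include one for comparison.

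**Proposition 3.1.** *Let $f\in\mathcal F$ and $\mu=2S^{1/3}$. Starting at $0$, the iteration $x\leftarrow x-(H+\mu I)^{-1}g$ is well defined, and one of its first $\lceil14S^{4/3}\rceil$ new iterates satisfies $\|\nabla f\|\le1$. Such an iterate can be selected with $O(\log S)$ tests.*

*Proof.* Suppose that $f(x)\le f(0)$. For every unit vector $u$,
$$-\mu^3/8\le f(x+\mu u)-f(x)\le\mu\langle g,u\rangle+\tfrac12\mu^2\langle u,Hu\rangle+\mu^3/6 .$$
Taking for $u$ an eigenvector with $\langle g,u\rangle\le0$ gives $H\succeq-\frac7{12}\mu I$, so the step $s$ is defined. If $\|s\|>\mu$, the choice $u=s/\|s\|$ makes the right-hand side at most $-\mu^3/3$, a contradiction. Hence Lemma 1.1 applies, and the step decreases $f$ by at least $\|\nabla f(x+s)\|^2/(14S^{1/3})$. This proves the iteration bound. Bisection on the list of iterates selects a suitable one. □

For the full condition (2) we alternate regularized Newton steps and negative curvature steps. Schemes of this kind are standard [8, 21]. The version below makes every discontinuity explicit.

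**Algorithm 1.**

Input: $x=0$

1. **while** $\|g\|>1$ or $\lambda_{\min}(H)<-1$ **do**
2. &emsp; **if** $\lambda_{\min}(H)\ge-1$ **then**
3. &emsp;&emsp; Let $s$ minimize $\langle g,s\rangle+\frac12\langle s,(H+I)s\rangle+\frac13\|s\|^3$
4. &emsp; **else**
5. &emsp;&emsp; Let $P$ be the positive part of the symmetric matrix $-H-\frac12I$
6. &emsp;&emsp; Let $e$ be the first signed coordinate vector with $Pe\ne0$ and $\langle g,Pe\rangle\le0$
7. &emsp;&emsp; $s=Pe/\|Pe\|$
8. &emsp; **end if**
9. &emsp; $x\leftarrow x+s$
10. **end while**

**Proposition 3.2.** *Let $S\ge2$. For every $f\in\mathcal F$, Algorithm 1 stops after at most $42S+1$ steps and $O(S\log n)$ binary decisions. Moreover,*
$$N\le\min\{(2n+2)^{42S+2},\ (CS)^n\}.$$

*Proof.* Step 7 gives $\langle s,Hs\rangle\le-\frac12$, and so decreases $f$ by at least $\frac14-\frac16=\frac1{12}$. Step 3 satisfies the assumptions of Lemma 1.1 with $\mu=1+\|s\|$. If $\|s\|>\frac13$, it decreases $f$ by at least $\frac1{21}$. If $\|s\|\le\frac13$, the new gradient has norm less than one, so the next step, if there is one, comes from Step 7. Any two consecutive steps therefore decrease $f$ by at least $\frac1{21}$, and the bound on their number follows.

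Each pass chooses among $2n+2$ alternatives. Once the alternative is fixed, $s$ is continuous in $(g,H)$. For Step 3 this holds because the model is strictly convex and coercive. This proves the count of decisions and the first bound on $N$.

The length of a step is at most one plus three times the decrease it produces, so the output has norm at most $CS$. Applying this with $\varepsilon=\frac1{16}$, we find that every $f\in\mathcal F$ has a point $x_*$ with
$$\|x_*\|\le CS,\qquad\|\nabla f(x_*)\|\le\tfrac1{16},\qquad\nabla^2f(x_*)\succeq-\tfrac14I.$$
Choose a $\frac14$-net of this ball with at most $(CS)^n$ points. At a net point $z$ within $\frac14$ of $x_*$, we have $H\succeq-\frac12I$ and $\|g-H(z-x_*)\|\le\frac3{32}$. Thus $\|(H+I)^{-1}H\|\le1$, and $s=-(H+I)^{-1}g$ has norm at most $\frac14+\frac3{16}<\frac12$. By Lemma 1.1 and the Lipschitz condition, $z+s$ is a solution. For fixed $z$ it is continuous in $f$, which proves the second bound. □

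We can now prove the main result.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that, for $n\ge2$ and $S=\Delta\sqrt L\,\varepsilon^{-3/2}\ge C$,*
$$c\min\{n,S\}\ \le\ \log_2N\ \le\ C\min\{S\log n,\ n\log S\}.$$
*The lower bound remains valid on the $C^\infty$ functions of $\mathcal F$ with $\|\nabla^2f\|\le C(L^2\Delta)^{1/3}$, even if continuity is required only under locally uniform convergence of all derivatives.*

*Proof.* The upper bound is Proposition 3.2. For the lower bound, take $C_0$, $\kappa$ and $\delta$ from Propositions 2.2 and 2.3, and put
$$\beta=C_0/\delta,\qquad m=\min\{n-1,\lfloor S/\beta^3\rfloor\},\qquad\hat f_\theta(z)=\frac{\beta^3}{C_0}f_\theta(z/\beta).$$
Extend $\hat f_\theta$ to $\mathbb R^n$ so that it does not depend on the remaining coordinates. By Proposition 2.2, $\hat f_\theta\in\mathcal F$ and $\|\nabla^2\hat f_\theta\|\le CS^{1/3}$. In the original units this is the stated bound on the Hessian.

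If $z$ is a solution for $\hat f_\theta$, the first $m+1$ coordinates of $z/\beta$ satisfy (5). By Proposition 2.3, $z$ determines a word of signs $u(z)$, the corresponding coordinates exceed one in absolute value, and
$$\theta_{u(z)}>2^{-m-1}.\tag{11}$$

Pulling back a cover as in Definition 1.4, we obtain sets $\Theta_1,\dots,\Theta_N$ that cover $\Theta$, and continuous maps $z_k$ on $\Theta_k$ such that $z_k(\theta)$ is a solution for $\hat f_\theta$. For fixed $k$, the sets
$$\Theta_{k,w}=\{\theta\in\Theta_k:u(z_k(\theta))=w\}$$
are disjoint and relatively open in $\Theta_k$. With the convention $\operatorname{dist}(\theta,\emptyset)=2$, define on all of $\Theta$
$$\pi_{k,w}(\theta)=\big(\operatorname{dist}(\theta,\Theta_k\setminus\Theta_{k,w})-\operatorname{dist}(\theta,\Theta_{k,w})\big)_+ .$$
This function is continuous, and positive on $\Theta_{k,w}$. If $\pi_{k,w}(\theta)>0$, then $\theta$ is strictly closer to $\Theta_{k,w}$ than to any other $\Theta_{k,w'}$. Hence, for given $k$ and $\theta$, at most one $w$ has $\pi_{k,w}(\theta)>0$.

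By (11), the functions $\pi_w(\theta)=\theta_w\sum_k\pi_{k,w}(\theta)$ have a positive sum everywhere. Lemma 1.3 provides a point at which all $2^m$ of them are positive. Each index $k$ accounts for at most one of them. Therefore $N\ge2^m$, and $m\ge c\min\{n,S\}$. □

Combining the theorem with Proposition 1.5 gives the statement announced in the Introduction.

**Corollary 3.4.** *Let $n\ge2$ and $S\ge C$. If a method uses $B$ decisions and $T$ points, and generates a solution with positive probability for every $f\in\mathcal F$, then*
$$B+\log_2T\ge c\min\{n,S\}.$$
*In particular, a deterministic continuous method needs $T\ge2^{c\min\{n,S\}}$, and a randomized method without tests needs at least $c\min\{n,S\}-\log_2T$ random bits.*

By the last sentence of Theorem 3.3, derivatives of higher order do not help, and neither does a Lipschitz gradient. The corollary also shows that the noise of a perturbed method without tests cannot be generated from a short seed, whatever generator is used.

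The same family says something about methods with unlimited randomness. Suppose that the law $\nu_f$ of the output depends weakly continuously on $f$. By Scheffé's lemma, this holds for any method, with any tests, that makes a fixed number of evaluations whose entries are perturbed by independent Gaussian noise of positive variance. Such a method cannot choose its minimizer reproducibly.

**Corollary 3.5.** *Let $n\ge2$ and $S\ge C$. Let $f\mapsto\nu_f$ be a weakly continuous map from $\mathcal F$ to the probability measures on $\mathbb R^n$, such that $\nu_f$ always gives positive mass to the solutions for $f$. Then, for some $f\in\mathcal F$, the solutions split into parts at mutual distance at least $\sqrt{\varepsilon/L}$, each of $\nu_f$-measure at most $2^{-c\min\{n,S\}}$.*

*Proof.* Use the family $\hat f_\theta$, and split the solutions according to $u(z)$. Different parts are at distance at least one. The continuous functions $\chi_w(z)=\prod_{i<m}\psi(w_ix_i)$ have disjoint supports, and $\chi_w=1$ on the part labelled $w$. Put
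$$\pi_w(\theta)=\min\{1,2^{m+1}\theta_w\}\int\chi_w\,d\nu_{\hat f_\theta}.$$
By (11), $\pi_w$ is at least the measure of the part labelled $w$. Moreover $0<\sum_w\pi_w\le1$. At the point given by Lemma 1.3, every $\pi_w$ is at most $2^{-m}$. □

## 4 Convergence from a random initial point

Corollary 3.4 does not apply when the initial point is drawn from a density. In this section we show that such a start makes the rule (1) polynomial on nondegenerate problems. Near a saddle point, the regularized Hessian has smallest eigenvalue $\sqrt{M\|g\|}$, which tends to zero. A stay of $q$ iterations near a saddle then expands volume by a factor exponential in $q^2$. Few initial points can undergo such an expansion.

We describe the problem by a single parameter $Q\ge2$ and assume that:

1. $\nabla^2f$ is $Q$-Lipschitz and $\|\nabla^2f\|\le Q$ on $\mathbb R^n$;
2. $f-\inf f\le Q$ on the ball $\mathcal B$ of radius $1/Q$ about the origin;
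3. wherever $\|\nabla f\|\le1/Q$, the Hessian has no eigenvalue in $(-1/Q,1/Q)$.

We take $M=16Q^3$ in (1). This is Algorithm 1 of [12] with the choice $\mu_k^+$, and with both the initial Lipschitz estimate and its safeguard equal to $M$. The target set is
$$\mathcal G=\{x:\|\nabla f(x)\|\le1/Q,\ \nabla^2f(x)\succeq I/Q\}.$$
On the open set $\Omega=\{x\notin\mathcal G:\nabla f(x)\ne0\}$, write
$$\lambda=\lambda_{\min}(H),\quad\sigma=\sqrt{M\|g\|},\quad\mu=(-\lambda)_++\sigma,\quad R=H+\mu I,\quad s=-R^{-1}g,$$
and $\Gamma(x)=x+s$. Then $R\succeq\sigma I$ and $\|s\|\le\sigma/M$. Assumption 3 gives $\mu\ge1/Q$ on $\Omega$, so that $1+Q/\mu\le2Q^2$.

**Lemma 4.1.** *The map $\Gamma$ is locally Lipschitz and injective on $\Omega$. Almost everywhere on $\Omega$,*
$$|\det D\Gamma(x)|\ge J(x):=(8Q^4)^{-n}\max\Big\{1,\frac1{Q\sigma}\Big\}.$$

*Proof.* The local Lipschitz property is clear. Take $x,x'\in\Omega$, mark the quantities at $x'$ with a prime, and order the points so that $\sigma\ge\sigma'$. Suppose that $d=x-x'$ satisfies $\|d\|\le2\sigma/M$. We claim that
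$$r:=R\big(\Gamma(x)-\Gamma(x')\big)\quad\text{satisfies}\quad\|r\|\ge\frac{\mu\|d\|}{4Q^2}.\tag{12}$$

Put $\ell=Q\sigma/M=\sigma/(16Q^2)$, $\tau=(\sigma-\sigma')/\mu\in[0,1]$, and $e=d-\tau s'$. We have
$$r=\mu d+\big(Hd-(g-g')\big)-(R-R')s',\qquad\|R-R'-(\sigma-\sigma')I\|\le2Q\|d\|.$$
Since $Q\|d\|/2\le\ell$ and $Q\|s'\|\le\ell$, it follows that
$$\mu\|e\|\le\|r\|+3\ell\|d\|.\tag{13}$$

Next, $g$ is within $\ell\|d\|$ of
$$g'+H'd=\big(I-\tau H'(R')^{-1}\big)g'+H'e.$$
The matrix in parentheses is symmetric, with eigenvalues between $0$ and $1+\tau(-\lambda')_+/\sigma'$. As $(-\lambda')_+\le(-\lambda)_++2\ell\le\mu$, its norm is at most $\sigma/\sigma'$. Using $\|g\|=\sigma^2/M$ and $\|g'\|=(\sigma')^2/M$, we obtain
$$(\sigma-\sigma')\|s'\|\le\frac{(\sigma-\sigma')\sigma}{M}\le Q\|e\|+\ell\|d\|.$$
Together with (13), this gives
$$\mu\|d\|\le(\mu+Q)\|e\|+\ell\|d\|\le2Q^2\|r\|+7Q^2\ell\|d\|.$$
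Since $7Q^2\ell\le\mu/2$, the claim follows.

If $\Gamma(x)=\Gamma(x')$, then $\|d\|=\|s'-s\|\le2\sigma/M$, and (12) gives $d=0$. At a point of differentiability, (12) shows that every singular value of $R\,D\Gamma$ is at least $\mu/(4Q^2)$. Every eigenvalue of $R/\mu$ is at most $2Q^2$. If $Q\sigma<1$, then $\|g\|\le1/Q$ and hence $\lambda\le-1/Q$. In that case the smallest eigenvalue of $R/\mu$ is $\sigma/\mu\le Q\sigma$. The bound on the determinant follows. □

**Theorem 4.2.** *Under assumptions 1–3, let $x_0$ be uniformly distributed on $\mathcal B$, and let $(x_k)$ be generated by (1) with $M=16Q^3$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$, some iterate with*
$$k\le CQ^{44}\big(n+\log(1/\alpha)\big)$$
*belongs to $\mathcal G$.*

*Proof.* We first record two consequences of the assumptions. Distinct stationary points are at least $2/Q^2$ apart, because their difference $d$ satisfies $\|d\|/Q\le\|Hd\|\le Q\|d\|^2/2$.

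Further, let $\|\nabla f(x)\|\le1/Q$, and consider the equation $\dot z=-\nabla^2f(z)^{-1}\nabla f(x)$ with $z(0)=x$. Along its solution, $\nabla f(z(\tau))=(1-\tau)\nabla f(x)$. By assumption 3, the solution exists up to $\tau=1$ and ends at a stationary point $x_*$ with
$$\|x-x_*\|\le Q\|\nabla f(x)\|,\qquad|f(x)-f(x_*)|\le Q\|\nabla f(x)\|^2.\tag{14}$$

Fix an integer $K\ge Q^{20}$, and let $\mathcal E$ be the set of $x_0\in\mathcal B$ with $x_0,\dots,x_{K-1}\in\Omega$. The stationary points are countable and $\Gamma$ is injective. Hence, for almost every $x_0\in\mathcal B\setminus\mathcal E$, the first iterate outside $\Omega$ lies in $\mathcal G$. It remains to bound the probability of $\mathcal E$.

Let $x_0\in\mathcal E$. By Lemma 1.1 the values $f(x_k)$ decrease, so $\|g_k\|^2\le2Q(f(x_k)-\inf f)\le2Q^2$. Consequently $\|s_k\|\le1$, $\mu_k\le7Q^2$, and
$$f(x_{k-1})-f(x_k)\ge\frac{\|g_k\|^2}{49Q^2}.\tag{15}$$
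At most $50Q^{11}$ indices $k<K$ can therefore have $\|g_k\|>Q^{-4}$. With $q=\lfloor K/Q^{20}\rfloor$, there is a block of $4q$ consecutive indices below $K$ on which $\|g_k\|\le Q^{-4}$.

For consecutive indices in this block, the stationary points given by (14) are at distance at most $2Q^{-3}+Q^{-7/2}<2Q^{-2}$. They all coincide with one point $x_*$. Put $\phi_k=f(x_k)-f(x_*)$ and $\beta=1/(49Q^3)$. Within the block, (14) and (15) give
$$|\phi_k|\le1,\qquad\phi_k+\beta|\phi_k|\le\phi_{k-1}.$$
Thus a positive $\phi_k$ grows by a factor of at least $1+\beta$ at each step backward, and a negative one does so in modulus at each step forward. Hence $|\phi_k|\le(1+\beta)^{-q}$ for the middle $2q$ indices. By (15), at least $q$ indices satisfy $\|g_k\|^2\le98Q^2(1+\beta)^{-q}$, and for these $Q\sigma_k\le13Q^3\exp(-\beta q/8)$. Therefore
$$\prod_{k<K}J(x_k)\ge(8Q^4)^{-nK}(13Q^3)^{-q}\exp(\beta q^2/8)\qquad\text{for all }x_0\in\mathcal E.$$

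The set $\Gamma^K(\mathcal E)$ lies in the ball of radius $K+1$ about the origin. By Lemma 4.1 and $K$ applications of the change of variables formula for injective locally Lipschitz maps [6, Chapter 3],
$$\int_{\mathcal E}\prod_{k<K}J(x_k)\,dx_0\le\operatorname{vol}\Gamma^K(\mathcal E)\le\big(Q(K+1)\big)^n\operatorname{vol}\mathcal B .$$
Since $q\ge K/(2Q^{20})$, the last two displays give
$$\Pr(x_0\in\mathcal E)\le\exp\big(CnK\log Q-cK^2/Q^{43}\big).$$
This is at most $\alpha$ when $K$ is a large enough absolute multiple of $Q^{44}(n+\log(1/\alpha))$. □

## 5 Final remarks

For functions with Lipschitz Hessian and bounded gap, a continuous formula reaches approximate stationary points in polynomially many steps. To reach approximate local minimizers, every deterministic continuous method needs exponentially many. The number of decisions that removes this obstacle is $\min\{n,\Delta\sqrt L\,\varepsilon^{-3/2}\}$, up to a logarithmic factor that we have not determined. These are worst-case statements in the real-number model, in which rounding would itself count as taking decisions.

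Theorem 4.2 shows that a random initial point lets an algebraic rule pass nondegenerate saddle points in polynomial time. Its exponent is certainly far from the best possible. It concerns a smaller class than Theorem 3.3, whose proof relies on minimizers that appear and disappear as the parameter varies. We do not know whether (1) remains polynomial from a random start without assumption 3, or whether the factor $n$ in Theorem 4.2 can be replaced by a power of $\log n$.
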